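\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\scr#1{{\mathcal #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\1}{\mathbf{1}}
\def\qed{\rule{.08in}{.08in}}

\title{Sparsest Resilient Graphs for Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many two-way links a network of $n$ agents needs in order to meet the graph conditions under which Zhu, Lin, Velasquez and Liu established Byzantine-resilient optimization. It is shown that every undirected $(r,s)$-resilient graph has at least $\frac{(s+1)(2s+1)}{3s+1}(n-1)$ links, and that the minimum is $(\frac23+o(1))sn$ when $s\to\infty$, $r=o(s)$ and $n\ge 3s$. The case $r=0$ gives the asymptotically smallest size of an $(s+1)$-robust graph; regular graphs need at least $sn$ links. The exchange rate between links and objective redundancy is also determined. For $\beta$ Byzantine agents, a fixed dimension $d$, and $k$-redundant objectives with $k/n\to\theta\in(0,\frac12]$, the fewest links meeting the conditions is $d\beta n-\frac12(d-\frac1d)\beta k+o(\beta n)$ as $\beta$ and $n/\beta$ tend to infinity.
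\end{abstract}

\section{Introduction}

Algorithms that defend against Byzantine agents by filtering their neighbors' messages depend on a redundant communication graph. The best known measure of this redundancy is robustness \cite{leblanc}, which underlies much of the work on resilient consensus, estimation and optimization; see the survey \cite{survey}. A closely related measure is defined through reduced graphs \cite{vtl}. For vector-valued states, the required level typically grows with the dimension \cite{vaidya,yan,kuwaranancharoen}.

Zhu, Lin, Velasquez and Liu \cite{zhu} introduced $(r,s)$-resilient graphs, which include both measures. They proved that a distributed subgradient method in $\R^d$ reaches an exact optimum despite $\beta$ Byzantine agents if the graph is $(\beta,d\beta)$-resilient and the objective functions are sufficiently redundant. How much objective redundancy suffices depends on a second graph parameter, $\kappa_{\beta,d\beta}$. The same pair of hypotheses is used for linear equations in \cite{linear}. The authors of \cite{zhu} name the construction of such graphs, particularly for large $d$ or $\beta$, as an obstacle to using their method. The first question a designer faces is how many links are needed, and how many of them can be saved by supplying more objective redundancy.

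Each vertex of an $(r,s)$-resilient graph has at least $r+s+1$ neighbors \cite[Lemma 2]{zhu}, so an undirected network of $n$ agents needs at least $(r+s+1)n/2$ links. For large $n$, the standard constructions, core networks \cite{vtl} and successive attachment of new vertices \cite{leblanc}, use about twice as many. Testing robustness is coNP-complete \cite{zhang}, which makes a search for better graphs difficult. The closest earlier results that we know are the following. Lee and Panagou \cite{lee1,lee2} found the sparsest graphs whose robustness is the largest possible for their order; in the present notation, $r=0$ and $n\in\{2s+1,2s+2\}$. Farley and Proskurowski \cite{farley} proved that a graph with no disconnecting matching has at least $3(n-1)/2$ edges, which gives a lower bound for $s=1$. As far as we know, the leading constant for large $s$ and $n\gg s$ has not been determined, even for robust graphs.

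We show that the constant is $2/3$, so neither the degree bound nor the standard constructions are optimal. Theorem \ref{thm:exact} is a lower bound that holds for all parameters and is attained for every $s$. Theorem \ref{thm:main} gives the minimum number of links up to a factor $1+o(1)$ when $s\to\infty$ and $r=o(s)$, uniformly over the number of agents and the level of objective redundancy. This covers the high-dimensional regime of \cite{zhu}. Theorem \ref{thm:fixed} treats each fixed dimension when $\beta$ and $n/\beta$ are large. It gives the exact leading term when the objective redundancy is a positive fraction of $n$ not exceeding one half, and it comes within five percent when objective redundancy is unrestricted. These minima concern the graph conditions, and we do not claim that every conceivable optimization algorithm needs as many links. For scalar consensus with corrupted links, the bound does apply to every deterministic algorithm (Corollary \ref{cor:consensus}).

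Several known ideas enter the proofs. Counting links along the order in which a threshold process spreads is standard in bootstrap percolation, and random sampling is a standard way to find small subgraphs of given minimum degree \cite{efrs}. We also use Stiebitz's partition theorem \cite{stiebitz}. The constructions use the expander mixing argument \cite{alonchung} and a rounding theorem of Kyng, Luh and Song \cite{kls}, which builds on the work of Marcus, Spielman and Srivastava \cite{mss}.

\section{Problem Formulation}

A network of $n$ agents is described by a simple undirected graph $\G=(\scr V,\scr E)$. Its edges are called links. A link carries messages both ways and is regarded as two opposite arcs when directions matter. We write $e(\scr S)$ for the number of links inside $\scr S\subset\scr V$, and $\deg_{\scr S}(v)$ for the number of neighbors of $v$ in $\scr S$. Throughout, $r\ge0$, $s\ge1$ and $n\ge r+s+1$ are integers.

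Agent $i$ holds a convex function $f_i:\R^d\to\R$, and the normal agents wish to minimize $\sum_if_i$. The two kinds of redundancy used in \cite{zhu} are as follows; the first goes back to Gupta and Vaidya \cite{gupta}.

\begin{definition}
The network is $k$-redundant if all sums of $n-k$ of the functions $f_i$ have the same set of minimizers.
\end{definition}

\begin{definition}
An $(r,s)$-reduced graph of $\G$ results from deleting at most $r$ vertices and then at most $s$ incoming arcs at each remaining vertex.\footnote{In \cite{zhu} the full numbers of vertices and arcs are deleted. This gives the same resilient graphs and the same $\kappa_{r,s}$.} A root of a directed graph is a vertex from which all vertices can be reached. The graph $\G$ is $(r,s)$-resilient if each of its $(r,s)$-reduced graphs has a root. In that case $\kappa_{r,s}(\G)$ is the least number of roots of such a reduced graph.
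\end{definition}

Suppose that there are at most $\beta$ Byzantine agents, the optimal set is bounded and has an interior point, the subgradients are bounded, and the stepsizes diminish in the usual way. Theorem 1 of \cite{zhu} then gives convergence of the normal agents to a common minimizer if $\G$ is $(\beta,d\beta)$-resilient and the network is $k$-redundant for some $k\ge n-\kappa_{\beta,d\beta}(\G)$. We therefore study
\[
m(n,r,s,k)=\min\big\{|\scr E| : |\scr V|=n,\ \G\text{ is $(r,s)$-resilient},\ \kappa_{r,s}(\G)\ge n-k\big\}.
\]
The last constraint is void when $k=n-1$, and we then write $m(n,r,s)$.

\subsection{Closed Sets}

A nonempty vertex set $\scr S$ of a graph is called {\em $s$-closed} if each of its vertices has at most $s$ neighbors outside $\scr S$. The following reformulation is essentially that of \cite{vtl,vaidya}.

\begin{lemma}\label{le:closed}
The graph $\G$ is $(r,s)$-resilient if and only if no graph $\G-\scr F$ with $|\scr F|\le r$ has two disjoint $s$-closed sets. In that case $\kappa_{r,s}(\G)$ is the smallest size of an $s$-closed set in any of these graphs.
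\end{lemma}

{\bf Proof of Lemma \ref{le:closed}:}
Call a strongly connected component a source if no arc enters it. A directed graph has a root exactly when it has a single source, and that source is then the set of roots. Every source of a reduced graph is $s$-closed in the corresponding $\G-\scr F$. Conversely, take one $s$-closed set of $\G-\scr F$, or two disjoint ones. Deleting the arcs that enter each of them gives a reduced graph in which each of them contains a source.
\hfill$\qed$

In particular, $(0,s)$-resilience is the same as $(s+1)$-robustness in the sense of \cite{leblanc}. An $(r,s)$-resilient graph is $(0,s)$-resilient, with $\kappa_{0,s}\ge\kappa_{r,s}$. A $(0,r+s)$-resilient graph is $(r,s)$-resilient, with $\kappa_{r,s}\ge\kappa_{0,r+s}$.

The next lemma identifies the feasible parameters. Its degree bound is \cite[Lemma 2]{zhu}, and its construction is the core network of \cite{vtl}.

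\begin{lemma}\label{le:core}
An $(r,s)$-resilient graph has $n\ge r+2s+1$, $\kappa_{r,s}\le n-r-s$, and minimum degree at least $r+s+1$. Conversely, if $n\ge r+2s+1$ and $k\ge r+s$, then
\[
m(n,r,s,k)\le(r+s+1)n-s^2/2.
\]
\end{lemma}

{\bf Proof of Lemma \ref{le:core}:}
After $r$ vertices are deleted, any $n-r-s$ of the remaining ones form an $s$-closed set. Two such sets can be disjoint if $n\le r+2s$. If $\deg(v)\le r+s$, then deleting at most $r$ neighbors of $v$ makes both $\{v\}$ and the set of all other remaining vertices $s$-closed.

For the converse, join each of $r+s+1$ chosen vertices to every other vertex. This uses $(r+s+1)n-\binom{r+s+2}{2}$ links. If $|\scr F|\le r$, an $s$-closed set of $\G-\scr F$ must contain a chosen vertex, so it misses at most $s$ vertices of $\G-\scr F$. Any two such sets intersect, and each has at least $n-r-s$ vertices.
\hfill$\qed$

\section{Construction}

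The model for our construction is the complete bipartite graph with sides $\scr A$ and $\scr B$ of sizes $s+1$ and $2s+1$. An $s$-closed set must contain a vertex of $\scr A$, and hence more than half of $\scr B$. The graph is therefore $(0,s)$-resilient, and it has about $\frac23sn$ links. To obtain the same effect when $n$ is much larger than $s$, we first design a weighted graph and then round it.

A {\em template} assigns a weight $w_{uv}\in[0,1]$ to each unordered pair of distinct vertices. Let $W$ be its total weight and $\bar L=\sum_{\{u,v\}}w_{uv}(\1_u-\1_v)(\1_u-\1_v)^\top$ its Laplacian.\footnote{We write $\1_v$ and $\1_{\scr S}$ for indicator vectors, and $\|\cdot\|$ for the Euclidean and spectral norms.} Suppose that $D\ge1$ and all weights are at most $D/n$. A {\em $D$-rounding} of the template is a simple graph on $\scr V$ whose Laplacian $L$ satisfies $\|L-\bar L\|\le6\sqrt D$. One always exists (Lemma \ref{le:round}).

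{\bf Construction:} Choose positive integers $\sigma,h,j$ with
\begin{equation}\label{eq:parameters}
\sigma\le h\le j\le2h,\qquad h+j\le n.
\end{equation}
Split $\scr V$ into two tiers $\scr A$ and $\scr B$ with $|\scr A|=h$, and put $\gamma=2-j/h\in[0,1]$. Give weight $\sigma/h$ to each pair joining the tiers, weight $\gamma\sigma/h$ to each pair inside $\scr A$, and weight zero to each pair inside $\scr B$. Take a $D$-rounding with $D=\sigma n/h$.
\hfill$\Box$

Our first result is a lower bound with no error term.

\begin{theorem}\label{thm:exact}
Every undirected $(r,s)$-resilient graph with $n$ vertices satisfies
\[
|\scr E|\ge\frac{s+1}{2}\big(n+\kappa_{r,s}(\G)-2\big)
\qquad\text{and}\qquad
|\scr E|\ge\frac{(s+1)(2s+1)}{3s+1}\,(n-1).
\]
\end{theorem}

For $r=0$, the complete bipartite graph above has $\kappa_{0,s}=s+2$ and attains both bounds. The next theorem shows that the bounds describe the minimum for networks of all sizes.

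\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, whenever $n\ge r+2s+1$ and $r+s\le k\le n-1$,
\[
0\;\le\;m(n,r,s,k)-\frac s2\Big(n+\max\Big\{s,\;\frac n3,\;n-k\Big\}\Big)\;\le\;C\big(r+s^{4/5}\big)n.
\]
If $k\ge n/2$, the exponent $4/5$ can be replaced by $2/3$.
\end{theorem}

Thus a sparsest $(s+1)$-robust graph on $n\ge3s$ vertices has $(\frac23s+O(s^{2/3}))n$ links. In the setting of \cite{zhu}, for $n\ge3d\beta$,
\[
m(n,\beta,d\beta,k)=(1+o(1))\,d\beta\,\max\Big\{n-\frac k2,\;\frac{2n}3\Big\}\qquad\text{as }d\to\infty,
\]
uniformly over all feasible $\beta\ge1$, $n$ and $k$. To leading order, each unit of objective redundancy replaces $d\beta/2$ links until $k$ reaches $2n/3$, and further redundancy saves nothing.

In a fixed dimension the error term of Theorem \ref{thm:main} is no longer negligible, and the exchange rate changes.

\begin{theorem}\label{thm:fixed}
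Fix an integer $d\ge1$, and let $\beta\to\infty$ and $n/\beta\to\infty$.
\begin{itemize}
\item[(a)] If $k/n\to\theta\in(0,\frac12]$, then
\[
m(n,\beta,d\beta,k)=d\beta n-\frac12\Big(d-\frac1d\Big)\beta k+o(\beta n).
\]
\item[(b)] If $d=1$, then $m(n,\beta,\beta)=(1+o(1))\beta n$. If $d\ge2$, then
\[
\frac{4d+1}6-o(1)\;\le\;\frac{m(n,\beta,d\beta)}{\beta n}\;\le\;\frac{4d+1}6+\frac{2d-1}{6(3d^2-3d+1)}+o(1).
\]
\end{itemize}
\end{theorem}

The two constants in (b) do not coincide. Their ratio is at most $22/21$ and is $1+O(d^{-2})$.

The two tiers in the construction cannot be avoided.

\begin{proposition}\label{prop:structure}
A regular $(0,s)$-resilient graph has at least $sn$ links. If $s\to\infty$ and $\G$ is $(0,s)$-resilient with $(\frac23+o(1))sn$ links, then $\kappa_{0,s}(\G)=(\frac13+o(1))n$, and all but $o(sn)$ links join some set of $(\frac23+o(1))n$ vertices to its complement.
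\end{proposition}

The rounding step rests on an existence theorem. The constant $2/3$ is also attained by explicit graphs, whose resilience is certified by one eigenvalue computation.

\begin{proposition}\label{prop:explicit}
Let $\mathbb X$ be a $\sigma$-regular graph whose adjacency matrix has norm at most $\lambda$ on the vectors with zero sum. Form $\G$ on three copies of the vertex set of $\mathbb X$ by joining each vertex of the first copy to its $\mathbb X$-neighbors in the other two copies. Then $\G$ has $\frac23\sigma n$ links. If $0<c<\sigma$ is an integer with $c^3>\lambda^2(\sigma+c)$, then $\G$ is $(r,s)$-resilient with $\kappa_{r,s}(\G)>n/3$ whenever $r+s\le\sigma-c$.
\end{proposition}

For the non-bipartite Ramanujan graphs of \cite{lps}, $\lambda\le2\sqrt{\sigma-1}$, and $c=\lceil2\sigma^{2/3}\rceil$ is admissible for large $\sigma$. As a numerical example, $\sigma=1010$ and $c=169$ give arbitrarily large $842$-robust graphs with fewer than $674n$ links. The standard constructions use about $842n$.

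Our last result does not refer to a particular algorithm. Suppose that all agents are normal, but an adversary controls the messages on up to $\beta\ge1$ incoming arcs of each agent. An algorithm {\em reaches consensus} if, for all real inputs and all such adversaries, the agents' outputs converge to a common value between the smallest and largest inputs.

\begin{corollary}\label{cor:consensus}
For $n\ge6\beta$, the fewest links with which some deterministic synchronous algorithm reaches consensus is $(\frac43\beta+O(\beta^{2/3}))n$. Memory, message size and knowledge of the graph are unrestricted.
\end{corollary}

\section{Analysis}

We first prove the exact lower bounds, then analyze the constructions, and then prove the finer lower bounds for fixed dimension.

\subsection{Counting Links}

The number of links is bounded from below in two opposite ways. Many links are needed if the smallest closed set is small, and also if it is large.

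\begin{lemma}\label{le:count}
Let $\G$ be $(0,s)$-resilient, and let $\scr S$ be an $s$-closed set of the smallest size $\kappa=\kappa_{0,s}(\G)$. Then $\kappa\ge s+1$ and
\begin{align}
|\scr E|&\ge(s+1)(n-\kappa)+e(\scr S),\label{eq:small}\\
2|\scr E|&\ge(s+1)(n+\kappa-2).\label{eq:large}
\end{align}
\end{lemma}

{\bf Proof of Lemma \ref{le:count}:}
Suppose that a set $\scr Q$ contains no $s$-closed set. Then each nonempty subset of $\scr Q$ has a vertex with at least $s+1$ neighbors outside that subset. Removing such vertices one at a time lists $\scr Q$ as $q_1,q_2,\ldots$ so that $q_i$ has at least $s+1$ neighbors in $(\scr V\setminus\scr Q)\cup\{q_1,\ldots,q_{i-1}\}$. The links counted for different $i$ are distinct.

By resilience this applies to $\scr Q=\scr V\setminus\scr S$, which is nonempty by Lemma \ref{le:core}. We obtain \eqref{eq:small}, and $\kappa\ge s+1$ because $q_1$ has at least $s+1$ neighbors in $\scr S$.

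Next, let $\scr K$ maximize $e(\scr K)$ among the sets of size $n-\kappa+1$. Its complement has $\kappa-1\ge1$ vertices, so it contains no $s$-closed set and can be listed as above. Put $\scr K^+=\scr K\cup\{q_1\}$. For every $v\in\scr K^+$ we have $e(\scr K^+\setminus\{v\})\le e(\scr K)$, and hence
\[
\deg_{\scr K^+}(v)\ge\deg_{\scr K^+}(q_1)\ge s+1.
\]
Thus $2e(\scr K^+)\ge(s+1)(n-\kappa+2)$. Each of the $\kappa-2$ vertices outside $\scr K^+$ accounts for $s+1$ further links, which gives \eqref{eq:large}.
\hfill$\qed$

{\bf Proof of Theorem \ref{thm:exact}:}
The first bound follows from \eqref{eq:large} and $\kappa\ge\kappa_{r,s}(\G)$. Each connected component of an $s$-closed set is $s$-closed, so $\scr S$ is connected and $e(\scr S)\ge\kappa-1$. Then \eqref{eq:small} and \eqref{eq:large} give
\[
|\scr E|\ge(s+1)(n-1)-s(\kappa-1),\qquad \kappa-1\le\frac{2|\scr E|}{s+1}-(n-1).
\]
Substituting the second inequality into the first yields $\frac{3s+1}{s+1}|\scr E|\ge(2s+1)(n-1)$.
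\hfill$\qed$

\subsection{Rounding}

We use the following theorem.

\begin{lemma}\label{le:kls}
{\rm(Kyng, Luh and Song \cite{kls})} Let $\xi_i$ be finitely many independent real random variables with finite supports, and let $u_i\in\R^n$. There are values $\epsilon_i$ in the supports of the $\xi_i$ such that
\[
\Big\|\sum_i(\epsilon_i-\mathbb E\xi_i)\,u_iu_i^\top\Big\|\le4\,\Big\|\sum_i{\rm Var}(\xi_i)\,(u_iu_i^\top)^2\Big\|^{1/2}.
\]
\end{lemma}

For a template, write $w(v,\scr S)=\sum_{u\in\scr S\setminus\{v\}}w_{uv}$.

\begin{lemma}\label{le:round}
A template with weights at most $D/n$ has a $D$-rounding. Every $D$-rounding satisfies $|\deg(v)-w(v,\scr V)|\le6\sqrt D$ for all $v$, and has at most $W+3n\sqrt D$ links.
\end{lemma}

{\bf Proof of Lemma \ref{le:round}:}
Apply Lemma \ref{le:kls} to Bernoulli variables with means $w_{uv}$ and the vectors $\1_u-\1_v$. In the semidefinite order, the matrix on the right is at most $2\bar L$, and $\bar L$ is at most $D/n$ times the Laplacian of the complete graph. Hence $\|L-\bar L\|\le4\sqrt{2D}\le6\sqrt D$. The other claims follow from the diagonal entries of $L-\bar L$.
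\hfill$\qed$

The next lemma passes from closed sets of the graph to the template. Its error is relative to the size of the set, so it also applies to sets much smaller than $n$.

\begin{lemma}\label{le:transfer}
Let $\G$ be a $D$-rounding and let $\scr S$ be $s$-closed in $\G-\scr F$. There is $\scr S'\subset\scr S$ with $|\scr S\setminus\scr S'|<D^{-1/3}|\scr S\cup\scr F|$ such that
\[
w(v,\scr V\setminus\scr S')\le s+7D^{2/3}+D|\scr F|/n\qquad\text{for all }v\in\scr S'.
\]
In particular, $\scr S'$ is nonempty if $\scr F=\emptyset$.
\end{lemma}

{\bf Proof of Lemma \ref{le:transfer}:}
Put $\scr X=\scr S\cup\scr F$. For $v\in\scr S$, the entry $(L\1_{\scr X})_v$ counts the neighbors of $v$ outside $\scr X$ and is at most $s$, while $(\bar L\1_{\scr X})_v=w(v,\scr V\setminus\scr X)$. Let $\scr Z$ consist of the $v\in\scr S$ for which the latter exceeds $s+6D^{2/3}$. Each of them contributes more than $36D^{4/3}$ to $\|(L-\bar L)\1_{\scr X}\|^2\le36D|\scr X|$. Hence $|\scr Z|<D^{-1/3}|\scr X|$. For $v\in\scr S'=\scr S\setminus\scr Z$,
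\[
w(v,\scr V\setminus\scr S')\le s+6D^{2/3}+\frac Dn\big(|\scr Z|+|\scr F|\big),
\]
and $D|\scr Z|/n\le D^{2/3}$.
\hfill$\qed$

Call a nonempty set $\scr S$ {\em $\sigma$-isolated} in a template if $w(v,\scr V\setminus\scr S)<\sigma$ for every $v\in\scr S$.

\subsection{Two-Tier Graphs}

\begin{lemma}\label{le:twotier}
Under \eqref{eq:parameters}, the two-tier template has $W\le\sigma(n-j/2)$. Its $\sigma$-isolated sets intersect pairwise, and each has more than $n-j$ vertices.
\end{lemma}

{\bf Proof of Lemma \ref{le:twotier}:}
We have $W\le\sigma(n-h)+\gamma\sigma h/2=\sigma(n-j/2)$. Since $w(v,\scr A)=\sigma$ for $v\in\scr B$, a $\sigma$-isolated set $\scr S$ contains a vertex of $\scr A$. The condition at that vertex is
\begin{equation}\label{eq:miss}
|\scr B\setminus\scr S|+\gamma|\scr A\setminus\scr S|<h.
\end{equation}
Therefore $n-|\scr S|<h+(1-\gamma)h=j$. Adding \eqref{eq:miss} for two disjoint sets would give $n-h+\gamma h<2h$, that is, $n<h+j$, contrary to \eqref{eq:parameters}.
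\hfill$\qed$

{\bf Proof of Theorem \ref{thm:main}:}
Let $\G$ be feasible for $m(n,r,s,k)$ and put $\kappa=\kappa_{0,s}(\G)$. Then $\kappa\ge\max\{s+1,n-k\}$. Since $n+\kappa\ge2s+2$, \eqref{eq:large} implies $2|\scr E|\ge s(n+\kappa)$. Theorem \ref{thm:exact} also gives $|\scr E|\ge\frac23(s+1)(n-1)\ge\frac23sn$. This proves the lower bound.

For the upper bound put
\[
J=\min\{k,\;n-s,\;\lfloor2n/3\rfloor\},\qquad R=m(n,r,s,k)-s(n-J/2).
\]
The quantity $s(n-J/2)$ exceeds the main term of the theorem by at most $s/2$, so it suffices to bound $R$. Lemma \ref{le:core} gives
\begin{equation}\label{eq:R1}
R\le(r+1)n+s(J-s)/2.
\end{equation}
Let $\sigma=r+s+\lceil31(sn/J)^{2/3}\rceil$. We claim that also
\begin{equation}\label{eq:R2}
R\le3(\sigma-s)n.
\end{equation}
Put $j=\min\{J,n-\sigma\}$, so that $j\ge J-(\sigma-s)$. If $\sigma>3s$, then \eqref{eq:R2} follows from \eqref{eq:R1}. The same is true if $j<\sigma$, because then $J-s<2(\sigma-s)$.

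Assume therefore that $\sigma\le3s$ and $j\ge\sigma$, and put $h=\max\{\sigma,\lceil j/2\rceil\}$. Since $j\le n-\sigma$ and $3j/2\le n$, \eqref{eq:parameters} holds. Moreover $J\le j+\sigma\le3h$, so $D=\sigma n/h\le9sn/J$ and
\[
r+s+7D^{2/3}<\sigma.
\]
Let $\G$ be the graph given by the construction. By Lemma \ref{le:transfer}, with $\scr F=\emptyset$ and $r+s$ in place of $s$, every $(r+s)$-closed set of $\G$ contains a $\sigma$-isolated set. By Lemma \ref{le:twotier}, $\G$ is $(0,r+s)$-resilient and $\kappa_{0,r+s}(\G)>n-j\ge n-k$. It is thus feasible, and
\[
|\scr E|\le\sigma(n-j/2)+3n\sqrt D\le s(n-J/2)+\tfrac12s(\sigma-s)+2(\sigma-s)n.
\]
This proves \eqref{eq:R2}.

Use \eqref{eq:R1} when $J\le ns^{-1/5}$ and \eqref{eq:R2} otherwise. In both cases $R=O((r+s^{4/5})n)$. If $k\ge n/2$, then $J\ge n/2$, and \eqref{eq:R2} gives $R=O((r+s^{2/3})n)$.
\hfill$\qed$

{\bf Proof of Proposition \ref{prop:explicit}:}
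Let $\scr A$ be the first copy, of size $h=n/3$, and let $\scr B$ be the union of the other two. There are $2\sigma h$ links. It suffices to show that every $(\sigma-c)$-closed set $\scr S$ contains more than half of $\scr B$.

Write $|\scr S\cap\scr A|=ph$, $|\scr S\cap\scr B|=2qh$ and $e(\scr S)=Eh$. Vertices of $\scr S\cap\scr A$ have at least $\sigma+c$ neighbors in $\scr S$, and those of $\scr S\cap\scr B$ have at least $c$. Hence $p,q>0$, $E\ge(\sigma+c)p$ and $E\ge2cq$.

On the vertex set of $\mathbb X$, let $x$ be the indicator of $\scr S\cap\scr A$, and let $y$ count the copies in $\scr S\cap\scr B$. Then $e(\scr S)$ is the adjacency form of $\mathbb X$ evaluated at $(x,y)$. After their means $p$ and $2q$ are subtracted, $x$ and $y$ have squared norms at most $ph$ and $4q(1-q)h$. Therefore
\begin{equation}\label{eq:mixing}
(E-2\sigma pq)^2\le4\lambda^2pq(1-q).
\end{equation}
Suppose that $q\le1/2$, and put $g=c+\sigma(1-2q)$. Using $E\ge(\sigma+c)p$ in two ways, we get
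\[
E-2\sigma pq\ge pg,\qquad E-2\sigma pq\ge\frac{Eg}{\sigma+c}\ge\frac{2cqg}{\sigma+c}.
\]
Multiplying these and using \eqref{eq:mixing} gives $cg^2\le2(1-q)\lambda^2(\sigma+c)$. But $g\ge c$ and $g\ge2(1-q)c$, so $c^3\le\lambda^2(\sigma+c)$, a contradiction.
\hfill$\qed$

\subsection{Constructions in Fixed Dimension}

In this subsection $d$ is fixed, $\rho=1/d$, $r=\beta$ and $s=d\beta$, and limits are taken as $\beta\to\infty$ and $n/\beta\to\infty$. Fix a small $\eta>0$ and put $\sigma=(1+\eta)s$. The next lemma shows that the $r$ deleted vertices can be handled through the minimum degree alone.

\begin{lemma}\label{le:fixedround}
Suppose that a template has weights $O(s/n)$ and that $w(v,\scr V)\ge(1+\rho)\sigma-1$ for all $v$. For large $\beta$ and $n/\beta$, there is a graph $\G$ with at most $W+o(sn)$ links such that, for $|\scr F|\le r$, every $s$-closed set of $\G-\scr F$ contains a $\sigma$-isolated set.
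\end{lemma}

{\bf Proof of Lemma \ref{le:fixedround}:}
Take a $D$-rounding with $D$ a constant multiple of $s$. By Lemma \ref{le:round}, it has at most $W+o(sn)$ links, and its degrees are eventually at least $r+s+\eta s/2$. An $s$-closed set $\scr S$ of $\G-\scr F$ therefore has $|\scr S|\ge\eta s/2\ge\eta|\scr F|/2$. It follows that $D^{-1/3}|\scr S\cup\scr F|<|\scr S|$ for large $s$, so the set $\scr S'$ in Lemma \ref{le:transfer} is nonempty. It is $\sigma$-isolated because $7D^{2/3}+Dr/n=o(s)$.
\hfill$\qed$

{\bf Proof of the upper bounds in Theorem \ref{thm:fixed}:}
Fix an integer $\ell\ge3$.

(a) Replacing $k$ by $\min\{k,\lfloor n/2\rfloor\}$ changes it by $o(n)$, so assume that $k\le n/2$. Take a set $\scr A$ of size $h=\lceil(1-\rho+\eta)k\rceil$. Split the other vertices into layers $\scr Q_1,\ldots,\scr Q_\ell$, each of size $q$ or $q+1$, where $q=\lfloor(n-h)/\ell\rfloor$. Assign
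\begin{itemize}
\item weight $\sigma/k$ to every pair that meets $\scr A$;
\item weight $\rho\sigma/q$ to every pair joining consecutive layers;
\item additional weight $\rho\sigma/h$ to every pair joining $\scr A$ to $\scr Q_1\cup\scr Q_\ell$.
\end{itemize}
All other weights are zero. A vertex in a layer has weighted degree at least $(1-\rho)\sigma+2\rho\sigma$, and a vertex of $\scr A$ has at least $2\sigma-\sigma/k$. Thus Lemma \ref{le:fixedround} applies.

If a nonempty set avoids $\scr A$, then a vertex in the first layer it meets has weight at least $(1-\rho)\sigma+\rho\sigma=\sigma$ to the outside. A $\sigma$-isolated set therefore meets $\scr A$, and so it misses fewer than $k$ vertices. As $k\le n/2$, any two such sets intersect. The rounded graph is thus $(r,s)$-resilient with $\kappa_{r,s}>n-k$. Finally,
\[
W\le\frac\sigma k\Big(h(n-h)+\frac{h^2}2\Big)+\rho\sigma(n-h)\Big(1+\frac1\ell+o(1)\Big)
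= sn-\frac{1-\rho^2}2\,sk+O\Big(\eta+\frac1\ell\Big)sn.
\]
Let $\eta\to0$ and $\ell\to\infty$. This also gives the upper bound for $d=1$ in (b).

(b) Let $d\ge2$. Put $\Gamma=2-\rho+\sum_{i=0}^{\ell-1}\rho^i$, and let $N$ be the largest multiple of $d^\ell$ with $\Gamma N\le n$. Take disjoint sets with
\[
|\scr A|=(1-\rho)N,\qquad|\scr B|=N,\qquad|\scr Q_i|=\rho^{i-1}N\quad(1\le i\le\ell),
\]
and add the $O(1)$ leftover vertices to $\scr Q_\ell$. Assign
\begin{itemize}
\item weight $\sigma/N$ to every pair joining $\scr A$ to $\scr B\cup\scr Q_1$;
\item weight $\rho\sigma/N$ to every pair inside $\scr B$ or joining $\scr B$ to $\scr Q_1$;
\item weight $\sigma/|\scr Q_i|$ to every pair joining $\scr Q_i$ to $\scr Q_{i+1}$, doubled when $i=\ell-1$.
\end{itemize}
All other weights are zero. Weighted degrees equal $2\sigma$ on $\scr A\cup\scr Q_\ell$ and are at least $(1+\rho)\sigma$ on $\scr Q_{\ell-1}$. Elsewhere they lie between $(1+\rho)\sigma-1$ and $(1+\rho)\sigma$. Again Lemma \ref{le:fixedround} applies.

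Let $\scr S$ be $\sigma$-isolated. A vertex of $\scr Q_1$ has weight $\sigma$ to $\scr A\cup\scr B$, and a vertex of a later layer has weight at least $\sigma$ to the preceding layer. Hence $\scr S$ meets $\scr A\cup\scr B$. Put $z=|(\scr B\cup\scr Q_1)\setminus\scr S|$. If $\scr S$ meets $\scr A$, then $\sigma z/N<\sigma$. Otherwise it meets $\scr B$, and $(1-\rho)\sigma+\rho\sigma z/N<\sigma$. In either case $z<N$, so $\scr S$ contains more than half of $\scr B\cup\scr Q_1$. The rounded graph is therefore $(r,s)$-resilient.

Summing the weighted degrees gives $2W\le\sigma\big((1+\rho)n+(1-\rho)^2N+4|\scr Q_\ell|\big)$. Letting $\eta\to0$ and $\ell\to\infty$, we obtain
\[
\limsup\frac{m(n,\beta,d\beta)}{\beta n}\le\frac d2\bigg(1+\rho+\frac{(1-\rho)^2}{2-\rho+(1-\rho)^{-1}}\bigg)
=\frac12\bigg(d+1+\frac{(d-1)^3}{3d^2-3d+1}\bigg),
\]
which equals the stated constant.
\hfill$\qed$

\subsection{Lower Bounds in Fixed Dimension}

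Let $\G$ be $(r,s)$-resilient, with adjacency matrix $M$ and $\kappa=\kappa_{0,s}(\G)$. Define the {\em demand} of a vertex by $a(v)=\deg(v)-s$. Then $a(v)\ge r+1$ and
\begin{equation}\label{eq:demand}
a(\scr V):=\sum_va(v)=2|\scr E|-sn.
\end{equation}
A nonempty set $\scr S$ is $s$-closed exactly when $\deg_{\scr S}(v)\ge a(v)$ for all $v\in\scr S$. We first show that fractional sets of mass well below $\kappa$ cannot meet slightly enlarged demands.

For $0<\eta<1$, choose $C_\eta>0$ such that $\mu e^{-\eta^2\mu/8}<\eta$ for all $\mu\ge C_\eta$. Put
\[
\tilde a(v)=(1+\eta)a(v)+C_\eta,\qquad\delta=\sum_v\big(\tilde a(v)-a(v)\big).
\]
If $|\scr E|\le sn$ and $s$ is large in terms of $\eta$, then $\delta\le2\eta sn$.

\begin{lemma}\label{le:sample}
Let $\scr U\subset\scr V$ be nonempty, and let $x\in[0,1]^{\scr V}$ vanish outside $\scr U$ and satisfy $\sum_vx_v\le\kappa-\eta n$. Then $(Mx)_v\le\tilde a(v)$ for some $v\in\scr U$.
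\end{lemma}

{\bf Proof of Lemma \ref{le:sample}:}
Suppose that $\mu_v:=(Mx)_v>\tilde a(v)$ for all $v\in\scr U$. In particular $\deg_{\scr U}(v)>a(v)$. Form a random set $\scr R$ by including each $u$ independently with probability $x_u$. For every $v\in\scr U$ with $\deg_{\scr R}(v)<a(v)$, add $a(v)$ of its neighbors in $\scr U$. The resulting set $\scr S\subset\scr U$ contains at least $a(v)\ge1$ neighbors of every $v\in\scr U$. It is thus always nonempty and $s$-closed.

Since $a(v)\le(1-\eta/2)\mu_v$, Chernoff's inequality bounds the expected number of vertices added for $v$ by $\mu_ve^{-\eta^2\mu_v/8}<\eta$. Hence $\mathbb E|\scr S|<\kappa$, a contradiction.
\hfill$\qed$

The vertex in Lemma \ref{le:sample} depends on $x$. The minimax theorem removes this dependence, at the price of dismantling the graph continuously.

\begin{lemma}\label{le:dual}
Let $0<K\le\kappa-\eta n$, $J=n-K$ and $0<p\le\min\{K,J\}$. Then
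\[
a(\scr V)\ge s\Big(K-\frac{p^2}J\Big)+2rp-2\delta.
\]
\end{lemma}

{\bf Proof of Lemma \ref{le:dual}:}
For nonempty $\scr U$, let $P_{\scr U}$ be the polytope of all $x\in[0,1]^{\scr V}$ that vanish outside $\scr U$ and have coordinate sum at most $K$. By Lemma \ref{le:sample} and the minimax theorem, there is a probability vector $\omega_{\scr U}$, vanishing outside $\scr U$, such that
\begin{equation}\label{eq:minimax}
\omega_{\scr U}^\top Mx\le\omega_{\scr U}^\top\tilde a\qquad\text{for all }x\in P_{\scr U}.
\end{equation}
Define $z(y)\in[0,1]^{\scr V}$ for $y$ decreasing from $n$ to $0$ as follows. Start with $z(n)=\1_{\scr V}$. While the support of $z$ is $\scr U$, subtract $\omega_{\scr U}$ at unit rate. The support shrinks at most $n$ times, and the coordinates of $z(y)$ sum to $y$. Thus $z(y)=\int_0^y\omega(t)\,dt$, where $\omega(y)$ is the vector $\omega_{\scr U}$ for the support $\scr U$ of $z(y)$. Set
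\[
\alpha(y)=\omega(y)^\top a,\qquad\tilde\alpha(y)=\omega(y)^\top\tilde a,\qquad H(y,t)=\omega(y)^\top M\omega(t).
\]
The kernel $H$ is symmetric, $\alpha\ge r$, and
\[
\int_0^nH(y,t)\,dt=s+\alpha(y),\qquad\int_0^n\alpha=a(\scr V),\qquad\int_0^n(\tilde\alpha-\alpha)=\delta.
\]

Define
\[
b(y)=\begin{cases}0,&0\le y\le2p,\\ 1,&2p<y\le K+p,\\ p^2/(y-K)^2,&K+p<y\le n,\end{cases}
\qquad B(y)=\int_0^yb(t)\,dt.
\]
Then $0\le b\le1$. We have $B(y)=y-2p$ on the second interval and $B(y)=K-(y-K)b(y)$ on the third. In particular $B(n)=K-p^2/J$. For $y>2p$ consider
\[
x(y)=\frac1{1+b(y)}\int_0^y\big(b(y)+b(t)\big)\,\omega(t)\,dt.
\]
Clearly $0\le x(y)\le z(y)$. Its coordinate sum is $(yb(y)+B(y))/(1+b(y))$, which equals $y-p\le K$ on the second interval and $K$ on the third. So \eqref{eq:minimax} applies to $x(y)$ and gives
\[
\int_0^y\big(b(y)+b(t)\big)H(y,t)\,dt\le\big(1+b(y)\big)\tilde\alpha(y),\qquad y>2p.
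\]
The left side vanishes for $y\le2p$. By the symmetry of $H$, its integral over $y\in[0,n]$ equals $\int_0^nb(y)(s+\alpha(y))\,dy$. Therefore
\[
sB(n)+\int_0^nb\alpha\;\le\;\int_{2p}^n(1+b)\alpha+2\delta\;\le\;a(\scr V)-2rp+\int_0^nb\alpha+2\delta,
\]
as required.
\hfill$\qed$

When $\kappa$ is not prescribed, we also need the following theorem.

\begin{lemma}\label{le:stiebitz}
{\rm(Stiebitz \cite{stiebitz})} Let $a_1,a_2$ be nonnegative integer functions on the vertices of a nonempty graph, with $\deg(v)\ge a_1(v)+a_2(v)+1$ for all $v$. Then the vertices can be partitioned into nonempty sets $\scr S_1,\scr S_2$ such that $\deg_{\scr S_i}(v)\ge a_i(v)$ for all $v\in\scr S_i$ and $i=1,2$.
\end{lemma}

Apply this with $a_1=a_2=a$ to the subgraph induced by a nonempty set $\scr U$. Both parts would be $s$-closed in $\G$, so
\begin{equation}\label{eq:stiebitz}
\deg_{\scr U}(v)\le2a(v)\qquad\text{for some }v\in\scr U.
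\end{equation}

\begin{lemma}\label{le:order}
Let $0<K\le\kappa-\eta n$ and $\lambda_i=\min\{2,\max\{1,i/K\}\}$. The vertices can be listed as $v_1,\ldots,v_n$ so that $v_i$ has at most $\lambda_i\tilde a(v_i)$ earlier neighbors. For this list,
\begin{equation}\label{eq:slack}
\sum_{i=1}^n(2-\lambda_i)\,a(v_i)\le3|\scr E|-2sn+2\delta.
\end{equation}
\end{lemma}

{\bf Proof of Lemma \ref{le:order}:}
Choose $v_n,v_{n-1},\ldots$ in turn. Let $\scr U$ be the set of the $i$ vertices not yet chosen. If $i\le2K$, take $v_i$ from Lemma \ref{le:sample} with $x=\1_{\scr U}/\lambda_i$. Otherwise take it from \eqref{eq:stiebitz}. Counting each link at its later end gives $|\scr E|\le\sum_i\lambda_ia(v_i)+2\delta$. Together with \eqref{eq:demand}, this is \eqref{eq:slack}.
\hfill$\qed$

{\bf Proof of the lower bounds in Theorem \ref{thm:fixed}:}
For $d=1$, both follow from the minimum degree $2\beta+1$. Let $d\ge2$, $r=\beta$ and $s=d\beta$, and fix a small $\eta>0$. We may assume that $|\scr E|\le sn$, so eventually $\delta\le2\eta sn$.

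(a) Here $\kappa\ge n-k$. Apply Lemma \ref{le:dual} with $J=k+\eta n$, $K=n-J$ and $p=rJ/s\le J/2$. The condition $p\le K$ holds eventually because $\theta\le1/2$. By \eqref{eq:demand},
\[
2|\scr E|\ge sn+sK+\frac{r^2}sJ-2\delta\ge2sn-\Big(s-\frac{r^2}s\Big)k-5\eta sn.
\]
Let $\eta\to0$.

(b) We may assume that $|\scr E|\le(\frac23s+\frac16r)n$. In a smallest $s$-closed set every vertex has more than $r$ neighbors, so \eqref{eq:small} gives
\[
\Big(s-\frac r2\Big)\kappa\ge sn-|\scr E|\ge\Big(s-\frac r2\Big)\frac n3.
\]
Hence $\kappa\ge n/3$, and Lemma \ref{le:order} applies with $K=(\frac13-\eta)n$. Comparison with an integral shows that $\sum_i(2-\lambda_i)\ge\frac32K-1$. Since all demands exceed $r$, \eqref{eq:slack} yields
\[
3|\scr E|\ge2sn+r\Big(\frac32K-1\Big)-2\delta=2sn+\frac{rn}2-O(\eta sn).
\]
Let $\eta\to0$.
\hfill$\qed$

{\bf Proof of Proposition \ref{prop:structure}:}
With $\scr U=\scr V$, \eqref{eq:stiebitz} gives a vertex of degree at least $2s$. This proves the first claim.

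Now let $|\scr E|=(\frac23+o(1))sn$. Then \eqref{eq:small} and \eqref{eq:large} give $\kappa=(\frac13+o(1))n$. Fix a small $\eta$, apply Lemma \ref{le:order} with $K=(\frac13-2\eta)n$, and let $\scr B$ consist of the first $\lfloor(2-\sqrt\eta)K\rfloor$ vertices. The right side of \eqref{eq:slack} is eventually $O(\eta sn)$, and $2-\lambda_i\ge\sqrt\eta$ on $\scr B$. Hence
\[
e(\scr B)\le2\sum_{v\in\scr B}\tilde a(v)=O(\sqrt\eta\,sn).
\]
At least $s|\scr B|-2e(\scr B)=(\frac23-O(\sqrt\eta))sn$ links therefore leave $\scr B$. Let $\eta$ tend to zero sufficiently slowly.
\hfill$\qed$

\subsection{Consensus}

{\bf Proof of Corollary \ref{cor:consensus}:}
By Theorem \ref{thm:main}, it suffices to show that consensus can be reached exactly when $\G$ is $(0,2\beta)$-resilient. Both directions adapt standard arguments \cite{vtl,leblanc}.

Let $\scr S_0,\scr S_1$ be disjoint $2\beta$-closed sets. For $v\in\scr S_i$, divide the arcs entering $v$ from outside $\scr S_i$ into two groups of size at most $\beta$. Run three executions in lockstep. In $E_i$ all inputs equal $i$, for $i=0,1$. In $E$ the inputs are $0$ on $\scr S_0$ and $1$ elsewhere. For $v\in\scr S_i$, let the first group deliver in $E$ the messages sent on those arcs in $E_i$, and let the second group deliver in $E_i$ the messages sent on those arcs in $E$. All three adversaries are admissible. By induction on time, the agents of $\scr S_i$ have the same histories in $E$ and $E_i$. Their outputs must converge to $i$, so consensus fails in $E$.

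Conversely, let $\G$ be $(0,2\beta)$-resilient. Each agent discards the $\beta$ largest and $\beta$ smallest values it receives and averages the rest with its own state. Retained values lie in the current range of the states, so these ranges are nested. Rescale the range at time $t$, if it is not a point, to $[0,1]$. One of the sets $\{v:x_v(t)>\frac12\}$ and $\{v:x_v(t)<\frac12\}$ contains no $2\beta$-closed set; by symmetry assume the first. The sets
\[
\scr P_i=\{v:x_v(t+i)\le1-\tfrac12n^{-i}\}
\]
are nondecreasing in $i$, because all averaging weights are at least $1/n$. If $\scr P_i\ne\scr V$, some vertex outside $\scr P_i$ has at least $2\beta+1$ neighbors in it. That vertex receives at least $\beta+1$ values not exceeding $1-\frac12n^{-i}$, retains such a value, and belongs to $\scr P_{i+1}$. Hence $\scr P_n=\scr V$, and the range contracts by a factor of at most $1-\frac12n^{-n}$ every $n$ steps.
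\hfill$\qed$

\section{Concluding Remarks}

We have determined, to leading order in high dimension, the number of two-way links required by the graph conditions of \cite{zhu}, for every feasible number of agents and level of objective redundancy. The sparsest large networks are necessarily irregular. About two thirds of their agents communicate almost only with the remaining third, and this saves a third of the links that any regular graph needs.

Some questions are left open. For a fixed dimension $d\ge2$, we have not found the exact leading term when $k/n$ exceeds one half. We conjecture that the upper bound in Theorem \ref{thm:fixed}(b) is the true value for unrestricted $k$. We also do not know whether the error term $s^{2/3}n$ has the correct order for $n\gg s$, and our upper bounds say little about small $s$. Proposition \ref{prop:explicit} makes the constant $2/3$ explicit, but the other points of the trade-off are obtained here through Lemma \ref{le:kls}, which supplies no efficient procedure. Finally, we have assumed that any two agents can be linked. The corresponding problem under geometric constraints on the links remains to be studied.

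\begin{thebibliography}{99}

\bibitem{leblanc} H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram. Resilient asymptotic consensus in robust networks. {\em IEEE Journal on Selected Areas in Communications}, 31(4):766--781, 2013.

\bibitem{survey} M.~Pirani, A.~Mitra, and S.~Sundaram. A survey of graph-theoretic approaches for analyzing the resilience of networked control systems. arXiv:2205.12498, 2022.

\bibitem{vtl} N.~H. Vaidya, L.~Tseng, and G.~Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. In {\em ACM Symposium on Principles of Distributed Computing}, 2012.

\bibitem{vaidya} N.~H. Vaidya. Iterative Byzantine vector consensus in incomplete graphs. arXiv:1307.2483, 2013.

\bibitem{yan} J.~Yan, X.~Li, Y.~Mo, and C.~Wen. Resilient multi-dimensional consensus in adversarial environment. arXiv:2001.00937, 2020.

\bibitem{kuwaranancharoen} K.~Kuwaranancharoen, L.~Xin, and S.~Sundaram. Scalable distributed optimization of multi-dimensional functions despite Byzantine adversaries. arXiv:2403.06502, 2024.

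\bibitem{zhu} J.~Zhu, Y.~Lin, A.~Velasquez, and J.~Liu. Resilient distributed optimization. arXiv:2209.13095, 2022. Also in {\em American Control Conference}, 2023.

\bibitem{linear} J.~Zhu, A.~Velasquez, and J.~Liu. A resilient distributed algorithm for solving linear equations. arXiv:2304.00373, 2023.

\bibitem{zhang} H.~Zhang, E.~Fata, and S.~Sundaram. A notion of robustness in complex networks. {\em IEEE Transactions on Control of Network Systems}, 2(3):310--320, 2015.

\bibitem{lee1} H.~Lee and D.~Panagou. Construction of the sparsest maximally $r$-robust graphs. arXiv:2409.19465, 2024.

\bibitem{lee2} H.~Lee and D.~Panagou. Minimal construction of graphs with maximum robustness. arXiv:2507.00415, 2025.

\bibitem{farley} A.~M. Farley and A.~Proskurowski. Extremal graphs with no disconnecting matching. {\em Congressus Numerantium}, 41:153--165, 1984.

\bibitem{efrs} P.~Erd\H{o}s, R.~J. Faudree, C.~C. Rousseau, and R.~H. Schelp. Subgraphs of minimal degree $k$. {\em Discrete Mathematics}, 85(1):53--58, 1990.

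\bibitem{stiebitz} M.~Stiebitz. Decomposing graphs under degree constraints. {\em Journal of Graph Theory}, 23(3):321--324, 1996.

\bibitem{alonchung} N.~Alon and F.~R.~K. Chung. Explicit construction of linear sized tolerant networks. {\em Discrete Mathematics}, 72:15--19, 1988.

\bibitem{kls} R.~Kyng, K.~Luh, and Z.~Song. Four deviations suffice for rank 1 matrices. {\em Advances in Mathematics}, 375:107366, 2020.

\bibitem{mss} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. {\em Annals of Mathematics}, 182(1):327--350, 2015.

\bibitem{gupta} N.~Gupta and N.~H. Vaidya. Resilience in collaborative optimization: Redundant and independent cost functions. arXiv:2003.09675, 2020.

\bibitem{lps} A.~Lubotzky, R.~Phillips, and P.~Sarnak. Ramanujan graphs. {\em Combinatorica}, 8(3):261--277, 1988.

\end{thebibliography}
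\end{document}
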